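\documentclass[oneside,english]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Linear Systems with the Same Curvatures]
{Stable and Unstable Linear Time-Invariant Systems\\
Whose Trajectories Have the Same Curvatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how many curvatures of a single trajectory, known as functions
of time, are needed to decide the stability of a system $\dot r(t)=Ar(t)$. We
compare systems of the same dimension $n\geqslant2$ and trajectories that are
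nondegenerate, meaning that all their curvatures are positive. We prove that
(i) the first $\lceil n/2\rceil$ curvatures determine the stability and the
real parts of all eigenvalues; (ii) for $n=3$, two trajectories with the same
curvature are congruent, or are generalized helices, or belong to one explicit
family of pairs, and only in this family can one system be stable and the other
unstable; (iii) if the first $k$ curvatures always determine the stability,
then $k\geqslant\lfloor (n-5)/3\rfloor$, and if they always determine the number
of eigenvalues with positive real part, then $k\geqslant\lceil n/2\rceil-1$.
\end{abstract}

\maketitle

\section{Introduction}

The stability of a linear time-invariant system $\dot r(t)=Ar(t)$ is usually
tested on the matrix $A$. Wang, Sun, Song, Cao and Zhang \cite{W1} proposed to
test it on the shape of the trajectories. In dimensions two and three they
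showed that the zero solution is stable if the curvature fails to tend to zero
for a set of initial values of positive measure, and they gave a similar test
based on torsion. For invertible matrices of any size, tests of this kind were
obtained for the first curvature in \cite{W2} and for the torsion in \cite{W3}.
The last paper also treats higher curvatures when $A$ is diagonalizable over $\R$.

These tests use only a limit as $t\to+\infty$, and they give sufficient
conditions. For the stable matrix $\mathrm{diag}\{-1,-3,-5\}$, the curvature and
torsion of almost every trajectory tend to zero, as they do for unstable
matrices. One may hope that the entire curvature function would settle such
cases. Classical curve theory does not answer this, since it needs the speed
together with all the curvatures \cite{Gutkin}, whereas the curvatures in
\cite{W1} are functions of time and the speed is not given.

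We therefore ask whether a stable and an unstable system can have trajectories
with exactly the same curvatures, and how many curvatures rule this out. We call
a trajectory in $\R^n$ \emph{nondegenerate} if $\dot r,\ddot r,\dots,r^{(n)}$ are
linearly independent. Its curvatures $\kappa_1(t),\dots,\kappa_{n-1}(t)$ are
then positive and analytic on $\R$, so curvatures that agree on an interval agree
everywhere. Let $\mu_1\geqslant\dots\geqslant\mu_n$ be the real parts of the
eigenvalues of $A$. A tilde marks the objects of a second system
$\dot{\tilde r}=\tilde A\tilde r$. We prove three theorems.

\begin{thm}\label{thmA}
Let $r(t)$ and $\tilde r(t)$ be nondegenerate trajectories of two systems in
$\R^n$, let $1\leqslant k\leqslant n-1$, and suppose that
$\kappa_j(t)\equiv\tilde\kappa_j(t)$ for $j=1,\dots,k$. Assume that either\\
$(1)$ $n\leqslant 2k$; or\\
$(2)$ $n\leqslant 2k+2$ and $\|\dot r(t)\|\equiv\|\dot{\tilde r}(t)\|$.\\
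Then $\mu_i=\tilde\mu_i$ for all $i$, and the zero solution of one system is
(asymptotically) stable if and only if that of the other is.
\end{thm}

Thus curvature decides stability in the plane, and curvature together with
torsion decides it in dimensions three and four. In dimension three we find
exactly when curvature alone fails. Put
\begin{align}\label{P}
P(z)=\Big(1,\ \tfrac{\sqrt3}{2}z,\ \tfrac32z+z^3\Big)^{\mathrm T}.
\end{align}

\begin{thm}\label{thmB}
Let $r(t)$ and $\tilde r(t)$ be nondegenerate trajectories of two systems in
$\R^3$ with $\kappa(t)\equiv\tilde\kappa(t)$. Then at least one of the following
holds:\\
$(1)$ $\tilde r(t)=Ur(t)$ for an orthogonal matrix $U$;\\
$(2)$ both curves are generalized helices, that is, $\tau/\kappa$ and
$\tilde\tau/\tilde\kappa$ are constant, and $\mu_i=\tilde\mu_i$ for all $i$;\\
$(3)$ after interchanging $r$ and $\tilde r$ if necessary,
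\begin{align*}
\dot r(t)=c\,\e^{\alpha t}\,UP(z),\qquad
\dot{\tilde r}(t)=c\,\e^{\alpha t}z^4\,\tilde UP(1/z),\qquad z=\e^{-h(t-t_0)},
\end{align*}
where $U,\tilde U$ are orthogonal, $c,h>0$, $t_0\in\R$ and
$\alpha\in\R\setminus\{0,h,3h,4h\}$.

Conversely, all such parameters in $(3)$ give nondegenerate trajectories with the
same curvature. The eigenvalues are $\alpha,\alpha-h,\alpha-3h$ and
$\alpha-h,\alpha-3h,\alpha-4h$. One of the two systems is stable and the other
unstable if and only if $(3)$ holds with $0<\alpha<h$.
\end{thm}

In higher dimensions no fixed number of curvatures is enough.

\begin{thm}\label{thmC}
Let $k\geqslant1$, and let $m$ be the least even integer with $m\geqslant k$.\\
$(1)$ For every $n\geqslant2k+3$ there are two systems in $\R^n$, with no
eigenvalues on the imaginary axis and with different numbers of eigenvalues in
the right half-plane, that have nondegenerate trajectories with the same speed
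and the same first $k$ curvatures.\\
$(2)$ For every $n\geqslant3m+5$ there are an asymptotically stable system and a
system with a positive eigenvalue, both in $\R^n$, that have nondegenerate
trajectories with the same first $k$ curvatures.
\end{thm}

Part $(1)$ shows that the bound in Theorem \ref{thmA}$(2)$ is exact for the
determination of the real parts. Let $k_{\rm st}(n)$ be the least $k\geqslant1$
such that the first $k$ curvatures of every nondegenerate trajectory in $\R^n$
determine whether the system is stable. Define $k_{\rm ind}(n)$ in the same way
for the number of eigenvalues with positive real part. Theorems \ref{thmA} and
\ref{thmC} give the following bounds.

\begin{cor}\label{cor}
For all $n\geqslant2$,
\begin{align*}
\Big\lfloor\frac{n-5}{3}\Big\rfloor\leqslant k_{\rm st}(n)\leqslant
\Big\lceil\frac n2\Big\rceil,\qquad
\Big\lceil\frac n2\Big\rceil-1\leqslant k_{\rm ind}(n)\leqslant
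\Big\lceil\frac n2\Big\rceil .
\end{align*}
\end{cor}

Section 2 collects the facts that we use. Section 3 relates curvatures to
eigenvalues and proves Theorem \ref{thmA}. Sections 4 and 5 contain the proofs of
Theorems \ref{thmB} and \ref{thmC}. Section 6 gives examples, and Section 7 states
what remains open. Three lemmas are proved in Appendix \ref{app}.

\section{Preliminaries}

Trajectories $r(t)=\e^{tA}r(0)$ are considered for all $t\in\R$, and we write
$v=\dot r$, so that $\dot v=Av$. We use $x\cdot y=\sum x_iy_i$, without complex
conjugation even when $x,y\in\C^n$. For a smooth real curve $w(t)$, let $V_j[w]$
be the volume of the parallelotope spanned by $w,\dot w,\dots,w^{(j-1)}$. We put
$V_0=1$ and $V_j=V_j[v]$.

\begin{defn}[\cite{Gluck,Gutkin}]
The curvatures of a nondegenerate trajectory are
\begin{align}\label{kappa}
\kappa_j=\frac{V_{j-1}V_{j+1}}{V_1V_j^2}\qquad(j=1,\dots,n-1).
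\end{align}
For $n=3$, $\kappa_1=\kappa$ is the curvature and $\kappa_2=|\tau|$, where $\tau$
is the torsion.
\end{defn}

A trajectory is nondegenerate if and only if $v(0)$ is a cyclic vector of $A$, or
equivalently, the coordinates of $v(t)$ are linearly independent functions. In
this case $A$ is invertible, because every $v(t)$ lies in its range.

If $\phi>0$ and $\dot\theta>0$, the chain rule gives
\begin{align}\label{scale}
V_j[\phi\,(u\circ\theta)]=\phi^{\,j}\,\dot\theta^{\,j(j-1)/2}\;(V_j[u]\circ\theta).
\end{align}

\begin{prop}[\cite{Chen}]\label{stab}
The zero solution is asymptotically stable exactly when $\mu_1<0$. It is stable
exactly when $\mu_1\leqslant0$ and every Jordan block with an eigenvalue on the
imaginary axis has size one.
\end{prop}

\begin{prop}[Hadamard, see {\cite[Chapter VIII]{Titch}}]\label{Had}
Two nonzero entire functions of exponential type that have the same zeros, with
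multiplicities, differ by a factor $\e^{c_0+c_1t}$. In particular, such a function
with finitely many zeros is a polynomial times an exponential.
\end{prop}

\section{Relationship Between Curvatures and Eigenvalues}

Throughout this section the trajectories are nondegenerate. For matrices
diagonalizable over $\R$, the rates at $+\infty$ below were computed in
\cite[Section 3]{W3}. We combine them with the rates at $-\infty$.

\begin{lem}\label{growth}
For $1\leqslant j\leqslant n$ there is a $c>0$ with
$V_j(t)\geqslant c\,\e^{(\mu_1+\dots+\mu_j)t}$, and
\begin{align*}
\lim_{t\to+\infty}\frac{\log V_j}{t}=\mu_1+\dots+\mu_j,\qquad
\lim_{t\to-\infty}\frac{\log V_j}{t}=\mu_n+\dots+\mu_{n+1-j}.
\end{align*}
\end{lem}

\begin{proof}
Triangularizing $A$ over $\C$, we find a surjection $\pi:\C^n\to\C^j$ and a matrix
$B$ with $\pi A=B\pi$, whose eigenvalues have real parts $\mu_1,\dots,\mu_j$. The
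vector $\pi v(0)$ is cyclic for $B$. Hence
$\det(\pi v,\dots,\pi v^{(j-1)})$ is a nonzero multiple of $\e^{t\tr B}$. Its
modulus is at most $\|\pi\|^jV_j$, which gives the lower bound. On the other hand,
$v\wedge\dots\wedge v^{(j-1)}$ has norm $V_j$ and solves a linear system whose
eigenvalues are sums of $j$ eigenvalues of $A$. This gives the first limit. For
the second, reverse time.
\end{proof}

\begin{lem}\label{marginal}
If $\mu_1=0$, then the zero solution is unstable if and only if
$\kappa_1(t)\to0$ as $t\to+\infty$.
\end{lem}

\begin{proof}
As $A$ is real and invertible, $\mu_2=0$. If the zero solution is stable, then
$V_1$ is bounded for $t\geqslant0$ and $V_2\geqslant c$ by Lemma \ref{growth}. So
$\kappa_1=V_2/V_1^3$ stays away from zero. If it is unstable, there is a surjection
$\pi:\C^n\to\C^2$ with $\pi A=B\pi$, where $B$ is a $2\times2$ Jordan block with an
imaginary eigenvalue. Since $\pi v(0)$ is cyclic for $B$, we have
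$\|\pi v(t)\|\to\infty$. Therefore $\kappa_1\leqslant\|A\|/\|v\|\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
By \eqref{kappa} and Lemma \ref{growth},
\begin{align*}
\lim_{t\to+\infty}\frac{\log\kappa_j}{t}=\mu_{j+1}-\mu_j-\mu_1,\qquad
\lim_{t\to-\infty}\frac{\log\kappa_j}{t}=\mu_{n-j}-\mu_{n+1-j}-\mu_n .
\end{align*}
Put $\delta=\tilde\mu_1-\mu_1$ and $\delta'=\tilde\mu_n-\mu_n$. Equality of the
first $k$ curvatures gives, by induction on $j$,
\begin{align}\label{tent}
\tilde\mu_j-\mu_j=j\delta,\qquad
\tilde\mu_{n+1-j}-\mu_{n+1-j}=j\delta'\qquad(1\leqslant j\leqslant k+1).
\end{align}
If $n\leqslant2k$, both formulas apply to $\mu_k$ and to $\mu_{k+1}$. Thus
$k\delta=(n+1-k)\delta'$ and $(k+1)\delta=(n-k)\delta'$, which forces
$\delta=\delta'=0$. If the speeds agree, then $\delta=\delta'=0$ by Lemma
\ref{growth} with $j=1$. In either case \eqref{tent} covers every index, so
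$\mu_i=\tilde\mu_i$ for all $i$. Proposition \ref{stab} and Lemma \ref{marginal}
complete the proof.
\end{proof}

\section{Three-Dimensional Systems}

For a nondegenerate trajectory in $\R^3$, define
\begin{align*}
w=v\times\dot v,\qquad F=v\cdot v,\qquad G=w\cdot w,\qquad
W=\det(v,\dot v,\ddot v)=W(0)\,\e^{t\tr A}.
\end{align*}
These extend to entire functions of exponential type, and $W$ has no zeros. We
have $\kappa^2=G/F^3$ and $\tau=W/G$. Also $w\times\dot w=Wv$ and
$\det(w,\dot w,\ddot w)=W^2$. Lagrange's identity gives
\begin{align}\label{lag}
G=F\,(\dot v\cdot\dot v)-\tfrac14\dot F^2,\qquad
W^2F=G\,(\dot w\cdot\dot w)-\tfrac14\dot G^2 .
\end{align}
Finally, let $\omega_j=V_1\kappa_j$, so that $\omega_1^2=G/F^2$ and
$\omega_2^2=W^2F/G^2$. The next two lemmas are proved in Appendix \ref{app}.

\begin{lem}\label{orders}
At each point of $\C$, the pair $(\ell_1,\ell_2)$ of vanishing orders of $F$ and
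$G$ is $(0,0)$, $(1,0)$, $(0,1)$, or $(\ell,\ell)$ with $\ell\geqslant2$.
\end{lem}

\begin{lem}\label{trace}
Let $\eta_j=\frac{d}{dt}\log(V_j/V_{j-1})$. Then
\begin{align*}
\tr A^2=\eta_1^2+\eta_2^2+\eta_3^2+2\dot\eta_1-2\dot\eta_3-2\omega_1^2-2\omega_2^2 .
\end{align*}
\end{lem}

Now suppose that $\kappa\equiv\tilde\kappa$. In the cases of Lemma \ref{orders},
the order $\ell_2-3\ell_1$ of the meromorphic function $\kappa^2$ is $0$, $-3$, $1$
and $-2\ell$. These numbers are distinct, so $\kappa$ determines the zeros of $F$
with their multiplicities. Proposition \ref{Had}, Lemma \ref{growth} and
\eqref{tent} give
\begin{align}\label{rho}
\tilde F=\rho F,\qquad\tilde G=\rho^3G,\qquad\rho=\rho_0\e^{2\delta t},\qquad
(\tilde\mu_1,\tilde\mu_2,\tilde\mu_3)=(\mu_1+\delta,\mu_2+2\delta,\mu_3+\delta),
\end{align}
where $\rho_0>0$. Put $\sigma=\tilde W^2/(\rho^5W^2)$. Then
$\tilde\omega_1^2=\rho\,\omega_1^2$ and $\tilde\omega_2^2=\sigma\omega_2^2$.
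At a simple zero of $F$, the first identity in \eqref{lag}, applied to both
curves, gives $\rho^3=\rho^2$. The second identity works in the same way at a
simple zero of $G$. Hence
\begin{align}\label{simple}
\rho=1\ \text{at each simple zero of }F,\qquad
\sigma=1\ \text{at each simple zero of }G.
\end{align}

\subsection{Case 1: $\delta=0$}

Here $\mu_i=\tilde\mu_i$, so the traces agree and $\rho,\sigma$ are positive
constants. Hence $\tilde\eta_j=\eta_j$, and Lemma \ref{trace} gives
\begin{align}\label{linear}
(\rho-1)\,\omega_1^2+(\sigma-1)\,\omega_2^2=C
\end{align}
for a constant $C$. This identity extends to $\C$.

Suppose that $\rho=\sigma=1$. The curves have the same speed, the same curvature
and, up to a constant sign, the same torsion. The Frenet equations give
$\tilde v=Uv$ with $U$ orthogonal. Then $\tilde A=UAU^{-1}$ and
$\tilde r=\tilde A^{-1}\tilde v=Ur$.

Suppose that exactly one of $\rho,\sigma$ equals $1$. By \eqref{linear}, one of
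$\omega_1,\omega_2$ is a nonzero constant. So $\ell_2=2\ell_1$ everywhere or
$\ell_1=2\ell_2$ everywhere. By Lemma \ref{orders}, $F$ and $G$ have no zeros, and
hence are exponentials. Lemma \ref{growth} then shows that $\mu_1=\mu_2=\mu_3$ and
that $(\tau/\kappa)^2=W^2F^3/G^3$ is constant.

Suppose that neither equals $1$. By \eqref{simple} and Lemma \ref{orders},
$\ell_1=\ell_2\neq1$ everywhere. Thus
$\omega_2^2/\omega_1^2=W^2F^3/G^3=C_1\e^{c_1t}$ with $C_1>0$ and $c_1\in\R$, and
\begin{align*}
\omega_1^2\,\big(\rho-1+(\sigma-1)C_1\e^{c_1t}\big)=C .
\end{align*}
If $c_1\ne0$, then $C\neq0$ and the bracket has a simple zero in $\C$, so
$\omega_1^2$ has a simple pole. But the order of $\omega_1^2$ is $-\ell_1\neq-1$.
Hence $c_1=0$ and $\tau/\kappa$ is constant.

In the last two situations
$(\tilde\tau/\tilde\kappa)^2=(\sigma/\rho)(\tau/\kappa)^2$ is constant too. So Case 1
leads to alternative $(1)$ or $(2)$ of Theorem \ref{thmB}.

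\subsection{Case 2: $\delta\ne0$}

Interchange the curves, if necessary, so that $h=-\delta>0$. Put
\begin{align*}
b=\mu_1-\mu_2,\qquad a=\tilde\mu_1-\tilde\mu_2=b+h,\qquad
d=\mu_1-\mu_3=\tilde\mu_1-\tilde\mu_3 ,
\end{align*}
so that $0\leqslant b<a\leqslant d$. Reversing time and interchanging the curves
preserves our assumptions and acts by
\begin{align}\label{mirror}
(b,a,d)\longmapsto(d-a,\ d-b,\ d).
\end{align}
Let $y=\e^{-\mu_1t}v$ and $\tilde y=\rho^{-1/2}\e^{-\mu_1t}\tilde v$. Both curves
span $\R^3$. They solve linear systems whose eigenvalues have real parts $0,-b,-d$
and $0,-a,-d$, respectively. By \eqref{rho},
\begin{align}\label{fg}
f:=\|y\|^2=\|\tilde y\|^2,\qquad
\|\tilde y\times\dot{\tilde y}\|^2=\rho\,\|y\times\dot y\|^2 .
\end{align}

\emph{Step 1: $b>0$ and $a<d$.} By \eqref{mirror} it suffices to exclude $b=0$.
If $b=0$, then $y=x(t)+\e^{-dt}y_2$ with $y_2\neq0$, where $x(t)$ is either
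$x_1+tx_2$ or $x_1\cos\beta t+x_2\sin\beta t$, with $\beta>0$ and $x_1,x_2$
independent. Since $a>0$, the function $f=\|\tilde y\|^2$ has a finite limit at
$+\infty$. So $x(t)$ is of the second kind, and its norm, being periodic, is
constant. After a real shift of time, $f$ is a constant multiple of
$\e^{-dt}f_0(t)$, where
\begin{align*}
f_0(t)=\cosh dt+\nu\cos(\beta t+\psi),\qquad \nu\geqslant0,\ \psi\in\R .
\end{align*}
If $\nu=0$, then $t=\ii\pi/(2d)$ is a simple zero of $F$. There
$\rho=\rho_0\e^{-\ii\pi h/d}\neq1$, because $0<h\leqslant d$. This contradicts
\eqref{simple}.

If $\nu>0$, the simple zeros of $f_0$ lie on the vertical line $|\rho|=1$. A
multiple zero satisfies $\cosh^2dt+(d/\beta)^2\sinh^2dt=\nu^2$, which fixes
$\cosh^2dt$. Hence all zeros lie in a vertical strip. In this strip $\cosh dt$ is
bounded, while $|\cos(\beta t+\psi)|\geqslant|\sinh(\beta\operatorname{Im}t)|$. So
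$f_0$ has finitely many zeros. By Proposition \ref{Had} it is a polynomial times a
single exponential, which is false.

\emph{Step 2: the possible spectra.} All eigenvalues are now real and simple, so
\begin{align*}
y=y_0+y_1\e^{-bt}+y_2\e^{-dt},\qquad
\tilde y=\tilde y_0+\tilde y_1\e^{-at}+\tilde y_2\e^{-dt},
\end{align*}
where $(y_i)$ and $(\tilde y_i)$ are bases of $\R^3$. If $\e^{-\lambda t}$ occurs in
$f$, then
\begin{align*}
\lambda\in\{0,b,2b,d,b+d,2d\}\cap\{0,a,2a,d,a+d,2d\}.
\end{align*}
Unless $2b=d$, the coefficient of $\e^{-2bt}$ is $\|y_1\|^2>0$, and this forces
$2b=a$. Similarly, $2a=d$ or $2a=b+d$. Thus $(b,a,d)$ equals $h(1,2,4)$, $h(2,3,4)$
or $h(1,2,3)$. The first two are exchanged by \eqref{mirror}, so we need to examine
only the first and the third.

Put $z=\e^{-h(t-t_0)}$ and $\Delta=z\,d/dz$. From now on $y_i,\tilde y_i$ denote the
coefficients of $y,\tilde y$ as polynomials in $z$. Choose $t_0$ and a common
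positive factor for $y,\tilde y$ so that the lowest and highest coefficients of $f$
are $1$. Let
\begin{align*}
g=f\,\|\Delta y\|^2-\tfrac14(\Delta f)^2,\qquad
\tilde g=f\,\|\Delta\tilde y\|^2-\tfrac14(\Delta f)^2 .
\end{align*}
By \eqref{fg}, $\tilde g=\rho g$, where $\rho=\lambda z^2$ for some $\lambda>0$.

\emph{Step 3: $(b,a,d)=h(1,2,4)$.} Here $f=1+pz^2+qz^4+z^8$. Comparing coefficients
gives $p=\|y_1\|^2>0$ and $y_1\cdot y_2=\tilde y_1\cdot\tilde y_2=0$. With
$s=\|\tilde y_1\|^2>0$, we have $\|\Delta y\|^2=pz^2+16z^8$ and
$\|\Delta\tilde y\|^2=4sz^4+16z^8$. Therefore
\begin{align*}
g&=pz^2-3pqz^6+O(z^8),\\
\tilde g&=(4s-p^2)z^4+4p(s-q)z^6+\big(16+4q(s-q)\big)z^8+O(z^{10}).
\end{align*}
The coefficient of $z^6$ in $\tilde g=\lambda z^2g$ gives $q=s>0$. That of $z^8$
gives $16=-3\lambda pq<0$, a contradiction.

\emph{Step 4: $(b,a,d)=h(1,2,3)$.} Here $f=1+pz^2+qz^3+sz^4+z^6$, and the Gram
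matrices of $(y_i)$ and $(\tilde y_i)$ are
\begin{align*}
\begin{pmatrix}1&0&q/2\\0&p&s/2\\q/2&s/2&1\end{pmatrix},\qquad
\begin{pmatrix}1&p/2&q/2\\p/2&s&0\\q/2&0&1\end{pmatrix}.
\end{align*}
Thus $p,s>0$, $\|\Delta y\|^2=pz^2+3sz^4+9z^6$ and
$\|\Delta\tilde y\|^2=4sz^4+9z^6$. Expanding,
\begin{align*}
g&=pz^2+3sz^4-2pqz^5+(9-\tfrac94q^2)z^6-3qsz^7+(4p-s^2)z^8,\\
\tilde g&=(4s-p^2)z^4-3pqz^5+(9-\tfrac94q^2)z^6-2qsz^7+3pz^8+sz^{10}.
\end{align*}
The coefficients of $z^5,z^6,z^8,z^4$ in $\tilde g=\lambda z^2g$ give, in turn,
\begin{align*}
q=0,\qquad s=3/\lambda,\qquad p=3\lambda,\qquad 4s-p^2=\lambda p .
\end{align*}
Hence $\lambda=1$ and $p=s=3$. The Gram matrices are then those of the coefficients
of $P(z)$ and of $z^3P(1/z)$, with $P$ as in \eqref{P}. Since $\rho^{1/2}=z$, we
obtain alternative $(3)$ of Theorem \ref{thmB} with $\alpha=\mu_1$. The restriction
on $\alpha$ says that $A$ and $\tilde A$ are invertible.

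\subsection{Results}

Cases 1 and 2 prove the first assertion of Theorem \ref{thmB}. Conversely, the
coordinates of each velocity in $(3)$ are a basis of the span of three nonconstant
exponentials. So each velocity belongs to a nondegenerate trajectory with the stated
eigenvalues. For $p=s=3$ and $q=0$, Step 4 gives $f=(1+z^2)^3$, $g=3z^2f$ and
$\tilde g=3z^4f$. By \eqref{scale},
\begin{align}\label{exk}
\kappa(t)=\tilde\kappa(t)=\frac{\sqrt3\,h\,z}{c\,\e^{\alpha t}(1+z^2)^3}.
\end{align}
In $(1)$ and $(2)$ the real parts agree, so the stability agrees by Proposition
\ref{stab} and Lemma \ref{marginal}. In $(3)$ it differs exactly when
$\alpha-h<0<\alpha$. This proves Theorem \ref{thmB}.

\section{Higher-Dimensional Systems}

We construct a velocity $v$ through the function $v(s)\cdot v(t)$. The speed and the
first $k$ curvatures see only finitely many derivatives of this function on the
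diagonal $s=t$ (compare \cite{Gutkin}), and we exploit the remaining freedom.

\subsection{Kernels}

Let $E$ be an $n$-dimensional space of smooth real functions on $\R$ that is closed
under differentiation. The eigenvalues of $d/dt$ on $E$ are called its
\emph{exponents}. A \emph{kernel on} a space of functions with basis $(f_i)$ is a
function
\begin{align*}
K(s,t)=\sum_{i,j}M_{ij}f_i(s)f_j(t)
\end{align*}
with $M$ real and symmetric. It is \emph{positive} if $M$ is positive definite. For a
curve $w$, put $K_w(s,t)=w(s)\cdot w(t)$. We write $K\sim_kK'$ if $K-K'$ and its
partial derivatives up to order $2k$ vanish on $s=t$.

\begin{lem}\label{kernel}
$(1)$ If $K$ is a positive kernel on $E$ and the real number $-\gamma$ is not an
exponent of $E$, then $K=K_w$ for a curve $w$ such that $\e^{\gamma t}w(t)$ is the
velocity of a nondegenerate trajectory in $\R^n$. The eigenvalues of the system are
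the exponents of $E$ plus $\gamma$.\\
$(2)$ If $K_w\sim_kK_{\tilde w}$, then
$V_j[\e^{\gamma t}w]=V_j[\e^{\gamma t}\tilde w]$ for $j\leqslant k+1$.
\end{lem}

\begin{proof}
$(1)$ Take $w=M^{1/2}(f_1,\dots,f_n)^{\mathrm T}$. The coordinates of
$v=\e^{\gamma t}w$ form a basis of $\e^{\gamma t}E$. So $\dot v=Av$, where $A$ has the
stated eigenvalues and is invertible. The trajectory $r=A^{-1}v$ is nondegenerate.

$(2)$ We have
$V_j[w]^2=\det(\partial_s^a\partial_t^bK_w|_{s=t})_{0\leqslant a,b<j}$. Now apply
\eqref{scale}.
\end{proof}

\subsection{Case 1: different numbers of unstable eigenvalues}

Let $n\geqslant2k+3$. Among the functions $\e^{jt}$ with $0\leqslant j\leqslant n$, let
$E$ be spanned by those with $j\ne k+2$, and $\tilde E$ by those with $j\neq k+1$. With
$x=\e^s$ and $y=\e^t$, consider
\begin{align*}
L=(-1)^{k+1}(x-y)^{2k+2}(1-xy)\sim_k0 .
\end{align*}
Its degree in each variable is at most $n$. The coefficient of $(xy)^{k+1}$ is
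positive, and that of $(xy)^{k+2}$ is negative. All terms have even total degree, so
$x^{k+1}y^{k+2}$ and $x^{k+2}y^{k+1}$ do not occur.

Write $L=N-\tilde N$, where $-\tilde N$ consists of the terms in which $x$ or $y$ has
exponent $k+2$. Then $N$ is a kernel on $E$ with a positive coefficient of
$(xy)^{k+1}$, and $\tilde N$ is a kernel on $\tilde E$ with a positive coefficient of
$(xy)^{k+2}$. Let $K_0=\sum(xy)^j$, summed over
$j\in\{0,\dots,n\}\setminus\{k+1,k+2\}$. Taking Schur complements, we see that for large
$C$ the kernels $CK_0+N$ and $CK_0+\tilde N$ are positive on $E$ and $\tilde E$. Their
difference is $L$.

Apply Lemma \ref{kernel} with $\gamma=-k-\frac32$. The two trajectories have the same
$V_1,\dots,V_{k+1}$, and hence the same speed and first $k$ curvatures. The systems
have nonzero real eigenvalues, of which $n-k-2$ and $n-k-1$, respectively, are positive.
This proves Theorem \ref{thmC}$(1)$.

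\subsection{Case 2: a stable and an unstable system}

Let $m\geqslant2$ be even, and define curves in $\R^{m+1}$ by
\begin{align*}
S(x,y)=\Big(\tbinom mi^{1/2}x^{m-i}y^i\Big)_{i=0}^m,\qquad
w_{D,c}(t)=(\cosh t)^{D-m}\,S(1,c\sinh t),
\end{align*}
where $D>m$ is an integer and $c>0$. The curve $w_{D,c}$ does not solve a linear system
in $\R^{m+1}$. The next lemma, proved in Appendix \ref{app}, replaces it by a curve that
does solve one in a larger space, without changing $V_1,\dots,V_{m+1}$.

\begin{lem}\label{complete}
For every $n\geqslant2D+1$ there are an $n$-dimensional space $E$, closed under
differentiation, and a positive kernel $K$ on $E$ with $K\sim_mK_{w_{D,c}}$. The number
$D$ is an exponent of $E$, and all exponents have real parts in
$\frac12\mathbb Z\cap[-D,D]$.
\end{lem}

Put $u(\theta)=S(\cos\theta,\sin\theta)$. Since
$u(\theta)\cdot u(\theta')=\cos^m(\theta-\theta')$, the volumes $V_j[u]$ are constants.
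They are positive for $j\leqslant m+1$, because the coordinates of $u$ are a basis of a
space closed under differentiation. By \eqref{kappa} and \eqref{scale}, a curve with
velocity $\e^{\gamma t}\phi\,u(\theta)$, where $\phi,\dot\theta>0$, has curvatures
\begin{align}\label{ccr}
\kappa_j=C_j\,\e^{-\gamma t}\,\dot\theta/\phi\qquad(j=1,\dots,m),
\end{align}
with constants $C_j$ depending only on $j$ and $m$. Such curves have constant curvature
ratios, a class studied in \cite{Monterde}.

We need two choices of $(\phi,\theta)$ with the same ratio $\dot\theta/\phi$ and
different growth. They come from the identities
\begin{align*}
1+2\sinh^23t=\cosh6t,\qquad 1+4\sinh^22t=\frac{\cosh6t}{\cosh2t}.
\end{align*}
Let
\begin{align*}
w_1(t)=3\sqrt2\;w_{m+1,\sqrt2}(3t),\qquad w_2(t)=4\,w_{3m/2+2,\,2}(2t).
\end{align*}
Then $w_i=\phi_i\,u(\theta_i)$, with $\theta_1=\arctan(\sqrt2\sinh3t)$,
$\theta_2=\arctan(2\sinh2t)$, and
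\begin{align*}
\phi_1&=3\sqrt2\,\cosh3t\,(\cosh6t)^{m/2},&
\dot\theta_1&=\frac{3\sqrt2\,\cosh3t}{\cosh6t},\\
\phi_2&=4\cosh^22t\,(\cosh6t)^{m/2},&
\dot\theta_2&=\frac{4\cosh^22t}{\cosh6t}.
\end{align*}
Hence $\dot\theta_1/\phi_1=\dot\theta_2/\phi_2=(\cosh6t)^{-m/2-1}$.

\subsection{Results}

Let $n\geqslant3m+5$. Lemma \ref{complete} applies both to $D=m+1$ and to $D=3m/2+2$.
After rescaling time and multiplying by constants, it gives positive kernels
$K_i\sim_mK_{w_i}$ on two $n$-dimensional spaces. The largest real parts of their
exponents are $3m+3$ and $3m+4$. In the second space all real parts are integers.

Apply Lemma \ref{kernel} with $\gamma=-3m-\frac72$. We obtain nondegenerate trajectories
of two systems in $\R^n$, one with $\mu_1=-\frac12$ and one with the eigenvalue
$\frac12$. By \eqref{ccr}, both have
\begin{align*}
\kappa_j(t)=C_j\,\e^{-\gamma t}(\cosh6t)^{-m/2-1}\qquad(j=1,\dots,m).
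\end{align*}
This proves Theorem \ref{thmC}$(2)$.

The upper bounds in Corollary \ref{cor} are Theorem \ref{thmA}$(1)$. For the lower bounds,
note that Theorem \ref{thmC}$(1)$ applies when $1\leqslant k\leqslant(n-3)/2$, and Theorem
\ref{thmC}$(2)$ applies when $1\leqslant k\leqslant(n-8)/3$.

\section{Examples}

\subsection*{Example 1 (Theorem \ref{thmB}(3))}
Let
\begin{align*}
A=\begin{pmatrix}1&0&0\\0&-1&0\\0&4\sqrt3&-5\end{pmatrix},\qquad
\tilde A=-A-6I,\qquad
\dot r(0)=\dot{\tilde r}(0)=\begin{pmatrix}2\\ \sqrt3\\5\end{pmatrix}.
\end{align*}
The eigenvalues are $1,-1,-5$ and $-1,-5,-7$. We have
\begin{align*}
\dot r(t)=(2\e^{t},\ \sqrt3\,\e^{-t},\ 3\e^{-t}+2\e^{-5t})^{\mathrm T},\qquad
\dot{\tilde r}(t)=\e^{-6t}\,\dot r(-t).
\end{align*}
This is the pair with $\alpha=1$, $c=h=2$ and $t_0=0$. The first trajectory escapes to
infinity and the second tends to the origin, yet \eqref{exk} gives
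\begin{align*}
\kappa(t)=\tilde\kappa(t)=\frac{\sqrt3\,\e^{3t}}{8\cosh^32t}.
\end{align*}
The torsion separates them: $|\tau|=\e^{-2t}\kappa$ and $|\tilde\tau|=\e^{2t}\kappa$.

\subsection*{Example 2 (Theorem \ref{thmB}(2))}
For $0<a<1$ and $\beta>0$, the velocity
$\e^{-t}(a\cos\beta t,\ a\sin\beta t,\ \sqrt{1-a^2})^{\mathrm T}$ belongs to a
nondegenerate trajectory with $\kappa=a\beta\e^t$ and $|\tau|/\kappa=\sqrt{1-a^2}/a$.
Varying $a$ with $a\beta$ fixed gives noncongruent generalized helices with the same
curvature.

\subsection*{Example 3 (Theorem \ref{thmA}(1) for $n=4$)}
Let $z=\e^{-t}$ and $Y(z)=(1+4z^2,\sqrt2z^2,2\sqrt2z^3,z^4)^{\mathrm T}$. The velocities
$z^{1/2}Y(z)$ and $z^{7/2}Y(1/z)$ belong to nondegenerate trajectories in $\R^4$, with
$\mu_1=-\frac12$ and $\tilde\mu_1=\frac12$. Both $Y(z)$ and $z^4Y(1/z)$ have norm
$f=1+4z^2+z^4$. Their volumes $V_2$ satisfy $V_2^2=8z^4(1+z^2)f^2$ and
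$V_2^2=8z^2(1+z^2)f^2$, respectively. Hence
\begin{align*}
\kappa_1^2=\tilde\kappa_1^2=\frac{8z^3(1+z^2)}{(1+4z^2+z^4)^4}.
\end{align*}
With Example 1, this shows that $k_{\rm st}(n)=k_{\rm ind}(n)=\lceil n/2\rceil$ for
$n=2,3,4$.

\subsection*{Example 4 (Systems of different dimensions)}
Take $m=2$ and $\gamma=-7$ in Section 5. The velocity
$\frac32\e^{-7t}S(\e^{-3t},\e^{3t})$ belongs to a nondegenerate trajectory of the stable
system $\mathrm{diag}\{-13,-7,-1\}$. It has $\phi=3\cosh6t$ and $\dot\theta=3/\cosh6t$, so
$\dot\theta/\phi=\dot\theta_1/\phi_1$. Lemmas \ref{kernel} and \ref{complete}, applied to
$w_1$ with $n=7$, give a nondegenerate trajectory in $\R^7$ with the same $\kappa_1$ and
$\kappa_2$. Its system has the eigenvalue $2$. So in Theorem \ref{thmA} the second system
cannot be allowed an arbitrary dimension.

\section{Conclusion}

For nondegenerate trajectories in a known dimension $n$, the number of initial curvatures
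needed to decide stability grows linearly with $n$. The number needed to count the
eigenvalues with positive real part is $\lceil n/2\rceil$ or one less. In dimension three,
curvature alone decides stability except on the family of Theorem \ref{thmB}$(3)$.

We have not found the exact values in general. For $n\geqslant5$ we do not know which of
its two possible values $k_{\rm ind}(n)$ takes, and our bounds for $k_{\rm st}(n)$ leave a
gap between about $n/3$ and $n/2$. The first open case is whether curvature and torsion
decide stability in $\R^5$.

\appendix
\section{Proofs of Lemmas \ref{orders}, \ref{trace} and \ref{complete}}\label{app}

\begin{proof}[Proof of Lemma \ref{orders}]
Fix $t_*\in\C$. If $\ell_1=1$, then $G(t_*)=-\frac14\dot F(t_*)^2\ne0$ by \eqref{lag}.
Suppose that $\ell_1\geqslant2$, so that $v\cdot v=v\cdot\dot v=0$ at $t_*$. Let
$\xi=v\cdot\ddot v$ and $\zeta=\dot v\cdot\dot v$ at this point. The Gram determinant of
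$v,\dot v,\ddot v$ gives $W^2=-\xi^2\zeta$, so $\xi\zeta\neq0$.

If $\ell_1\geqslant3$, then $\dot F^2$ has order $2\ell_1-2>\ell_1$, and \eqref{lag} gives
$\ell_2=\ell_1$. If $\ell_1=2$, then $F=(\xi+\zeta)(t-t_*)^2+\cdots$ with
$\xi+\zeta\neq0$. Now \eqref{lag} gives $G=-\xi(\xi+\zeta)(t-t_*)^2+\cdots$, so $\ell_2=2$.

The same argument applies to $w$, for which $F,G,W$ are replaced by $G,W^2F,W^2$. It shows
that $\ell_2=1$ implies $\ell_1=0$, and that $\ell_2\geqslant2$ implies $\ell_1=\ell_2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{trace}]
We use the Lax equation of the QR flow (compare \cite{DNT}). Write
$(v,\dot v,\ddot v)=QR$, with $Q$ orthogonal and $R$ upper triangular with diagonal entries
$V_j/V_{j-1}$. By the Frenet equations, $\Omega=Q^{\mathrm T}\dot Q$ is skew-symmetric with
$\Omega_{21}=\omega_1$, $\Omega_{32}=\omega_2$ and $\Omega_{31}=0$. The matrix
$H=Q^{\mathrm T}AQ$ equals $\Omega+\dot RR^{-1}$. So it has diagonal entries $\eta_j$ and
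agrees with $\Omega$ below the diagonal. From $\dot H=H\Omega-\Omega H$ we get
\begin{align*}
\dot\eta_1=\omega_1H_{12}+\omega_1^2,\qquad\dot\eta_3=-\omega_2H_{23}-\omega_2^2 .
\end{align*}
Substitute these into $\tr A^2=\tr H^2=\sum\eta_j^2+2\omega_1H_{12}+2\omega_2H_{23}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{complete}]
\emph{Step 1: $n=2D+1$.} Let $E_D$ be spanned by the functions $\e^{jt}$ with
$j\in\mathbb Z$, $|j|\leqslant D$. Put $\varphi(t)=\arctan(\sinh t)$. Since
\begin{align*}
(\cosh t)^D\,\e^{\ii j\varphi}=(\cosh t)^{D-j}(1+\ii\sinh t)^j,
\end{align*}
the $2D+1$ independent functions
\begin{align}\label{basis}
(\cosh t)^D\cos j\varphi\quad(0\leqslant j\leqslant D),\qquad
(\cosh t)^D\sin j\varphi\quad(1\leqslant j\leqslant D)
\end{align}
lie in $E_D$ and form a basis of it. Let $E'$ be spanned by those with even $j\leqslant m$,
and $E''$ by the others. As $m$ is even, the coordinates of
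$w_{D,c}=(\cosh t)^DS(\cos\varphi,c\sin\varphi)$ form a basis of $E'$. Thus $K_{w_{D,c}}$ is
a positive kernel on $E'$.

Write $\cos jx=T_j(\cos x)$, and let $p_j$ be the Taylor polynomial of degree $m$ of $T_j$ at
$1$. For $\varepsilon_1>0$ define
\begin{align*}
\Phi(x)=-(1-\cos x)^{m+1}+\varepsilon_1\sum_{j=m+2}^D\big(\cos jx-p_j(\cos x)\big)
=\sum_{j=0}^D\Phi_j\cos jx .
\end{align*}
Then $\Phi(x)=O(x^{2m+2})$. For $0\leqslant j\leqslant m+1$, the coefficient of $\cos jx$ in
$(1-\cos x)^{m+1}$ has sign $(-1)^j$. So for small $\varepsilon_1$ we have $\Phi_j>0$ whenever
$j$ is odd or $j>m$. The kernel
\begin{align*}
N(s,t)=(\cosh s\,\cosh t)^D\,\Phi\big(\varphi(s)-\varphi(t)\big)
\end{align*}
satisfies $N\sim_m0$. It is diagonal in the basis \eqref{basis}, with positive entries on
$E''$. Hence $K=K_{w_{D,c}}+\varepsilon_2N$ is positive on $E_D$ for small $\varepsilon_2>0$.

\emph{Step 2: $n>2D+1$.} We add small circular motions in new directions, in the spirit of
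Nash's spirals \cite{Nash}, and cancel their effect inside $E_D$. Write $n=2D+1+2p+q$ with
$q\in\{0,1\}$. Solving Vandermonde systems with the nodes $j^2$ and $(j+\frac12)^2$, choose
real numbers $c_{lj}$ and $c_j$ such that
\begin{align*}
\cos lx-\sum_{j=0}^mc_{lj}\cosh jx=O(x^{2m+2}),\qquad
1-\sum_{j=0}^mc_j\cosh\big((j+\tfrac12)x\big)=O(x^{2m+2})
\end{align*}
for $l=1,\dots,p$. Put
\begin{align*}
N'={}&\sum_{l=1}^p\Big(\cos l(s-t)-\sum_{j=0}^mc_{lj}\cosh j(s-t)\Big)\\
&+q\,\e^{(s+t)/2}\Big(1-\sum_{j=0}^mc_j\cosh\big((j+\tfrac12)(s-t)\big)\Big).
\end{align*}
Then $N'\sim_m0$. The terms containing $\cosh$ are kernels on $E_D$, because
$m+1\leqslant D$. The other terms form a positive kernel on the space $E^{+}$ spanned by
$\cos lt$, $\sin lt$ for $1\leqslant l\leqslant p$, together with $\e^{t/2}$ if $q=1$. So for
small $\varepsilon_3>0$, the kernel $K+\varepsilon_3N'$ is positive on $E=E_D\oplus E^{+}$.
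This space has dimension $n$ and the required exponents.
\end{proof}

\end{document}
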